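# Temperature Is All You Need: One Large Gaussian Hopfield Memory Is Universal in Dimension at Least Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Once its patterns are stored, the continuous modern Hopfield network has one free parameter, the inverse temperature $\beta>0$. At constant $\beta$, repeated updates descend an energy. We show that varying $\beta$ between updates turns one fixed, untrained memory into a universal approximator. Fix $d\ge2$ and store $N$ independent standard Gaussian patterns in $\mathbb R^d$. With probability tending to one as $N\to\infty$, sequences of updates approximate in $C^\infty$ every orientation-preserving embedding of a closed ball into the interior of the patterns' convex hull. They also approximate in $L^p$ every measurable map into that hull, for every input distribution and $1\le p<\infty$. The same finite memory serves all targets and all accuracies. It realizes any $n$ associations with values inside the hull, to any accuracy, in $O(n)$ updates. The constant depends on the memory, and the order is optimal. If the patterns may be placed, polynomially many in $d$ suffice. The schedules are existence results and may use very large and very small $\beta$.

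## 1 Introduction

Ramsauer et al. (2020) proposed the update of a continuous Hopfield network as a general building block for deep learning. Their layers can make multiple updates, can learn $\beta$, and can hold the same reference set at every depth (see also Schäfl et al., 2022). Their theory treats constant $\beta$, where the iterates approach the stationary points of an energy. It leaves open what multiple updates and variable $\beta$ can compute together.

Universality theorems usually choose a new network for each target and accuracy. This is the case for transformers (Yun et al., 2020) and coupling flows (Teshima et al., 2020). A Hopfield update is the gradient of a convex function, hence an optimal transport map. Abdelgalil & Georgiou (2026a; 2026b) showed that such maps generate the identity component of the diffeomorphism group of a compact manifold. There each factor has a freely chosen potential.

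The closest results use few trainable parameters. Cuchiero et al. (2020) interpolate finite data with five fixed, possibly random, vector fields and controls of both signs. Agrachev & Sarychev (2022) approximate diffeomorphisms by such control systems. Cai (2023) constructs a finite vocabulary of flow maps whose compositions are universal. Giannou et al. (2023) tune only the normalization layers of a random network.

Here we have one prescribed map and one positive scalar per step. There is no projection, bias, skip connection or extra coordinate, and no update can be run backwards.

**Contribution of this work**, for $d\ge2$:

1. A finite-dimensional criterion under which temperature schedules on a fixed memory are universal (Theorem 1).
2. A proof that large Gaussian memories satisfy it with high probability (Theorem 2), and that some memories of polynomial size satisfy it (Theorem 3).
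3. Consequences for approximation and storage, with the optimal order for the number of updates (Theorems 4 and 5).

## 2 Modern Hopfield Nets with Variable Temperature

**Schedules.** Let $X=(x_1,\dots,x_N)$ be stored patterns in $\mathbb R^d$, with $d\ge2$ throughout. The update rule is

$$f_\beta(\xi)=X\operatorname{softmax}(\beta X^T\xi).$$

Put $T=f_1$ and $\Lambda_c(\xi)=c\xi$, so that $f_\beta=T\circ\Lambda_\beta$. A *schedule* is a finite list $b=(\beta_1,\dots,\beta_L)$ of positive numbers. It computes

$$F_b=f_{\beta_L}\circ\cdots\circ f_{\beta_1}.$$

Let $P$ be the interior of the convex hull of the patterns. We have $T=\nabla\psi$ with $\psi(\xi)=\log\frac1N\sum_ie^{x_i\cdot\xi}$, and $DT$ is the covariance of the patterns under the softmax weights. If $P\ne\emptyset$, this covariance is positive definite, and $\psi(\xi)-y\cdot\xi$ is coercive for $y\in P$. Hence $T$ is an orientation-preserving diffeomorphism from $\mathbb R^d$ onto $P$.

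Every $F_b$ is then an orientation-preserving embedding into $P$. The following definition asks that there be no further constraint.

**Definition 1 (Programmable memory).** $X$ is *programmable* if $P\neq\emptyset$ and, for every closed ball $B$, every orientation-preserving smooth embedding $B\to P$ is a limit in $C^\infty(B)$ of maps $F_b$.

**A finite-dimensional criterion.** A *word* of length $L$ is a map

$$W_c=\Lambda_{c_L}\circ T\circ\Lambda_{c_{L-1}}\circ\cdots\circ T\circ\Lambda_{c_0},\qquad c\in(0,\infty)^{L+1}.$$

Thus $T\circ W_c$ is computed by a schedule with $L+1$ updates.

**Definition 2 (Steerable memory).** $T$, or its memory $X$, is *steerable* if there are $L$ and a compact set $\mathcal C\subset(0,\infty)^{L+1}$ such that

$$\{(W_c(0),DW_c(0)):c\in\mathcal C\}$$

contains a neighborhood of $(0,I)$ in $\mathbb R^d\times\mathbb R^{d\times d}$.

This condition concerns one query and the Jacobian there. It nevertheless gives control of all queries simultaneously.

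**Theorem 1.** *Every steerable memory is programmable.*

The proof is in Appendix A.1.

**Random and placed patterns.** Our main result is the following.

**Theorem 2.** *Fix $d\ge2$ and a finite, possibly empty, list of patterns. Add $N$ independent patterns with law $\mathcal N(0,I_d)$. On an event whose probability tends to one as $N\to\infty$, the resulting memory is steerable, and hence programmable.*

The proof is in Appendices A.2 and A.3. The event does not depend on a target or an accuracy.

The mechanism is sampling noise. For infinitely many Gaussian patterns, $T$ would be the identity. For $N$ patterns, it is a step of size $N^{-1/2}$ along a random gradient field. The temperature selects the radius at which this field is read. Well-separated radii give almost independent fields, and their positive combinations can push a state in every direction.

**Theorem 3.** *There is an absolute constant $C$ such that, for every $d\ge2$ and some $N\le Cd^{30}$, the steerable memories contain a nonempty open subset of $(\mathbb R^d)^N$.*

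The proof is in Appendix A.4. We have not optimized the exponent.

## 3 Hopfield Layers Programmed by Temperature

**Maps, new memories and dynamics.** A schedule can implement a function unrelated to the stored patterns. When repeated periodically, it can also store new patterns.

**Theorem 4.** *Let $X$ be programmable.*

*(a) For every Borel probability measure $\mu$ on $\mathbb R^d$ and $1\le p<\infty$, the closure of $\{F_b\}$ in $L^p(\mu)$ consists of all measurable maps into $\overline P$.*

*(b) Let $B_1,\dots,B_n$ be disjoint closed balls, let $y_i\in P\cap\operatorname{int}B_i$, and let $\epsilon>0$. Some $F_b$ is a contraction of each $B_i$ into itself and maps $B_i$ to within $\epsilon$ of $y_i$.*

*(c) Some $F_b$ has a hyperbolic horseshoe, and therefore infinitely many periodic orbits.*

In (b), the number $n$ of attractors is not bounded in terms of $N$ or $d$.

**Number of updates.** Temperatures store associations as efficiently as unrestricted real parameters, up to a factor that depends on the memory.

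**Theorem 5.** *Let $X$ be steerable. There is a constant $C_X$ with the following property. For all distinct queries $\xi_1,\dots,\xi_n$, all $y_1,\dots,y_n\in P$ and all $\epsilon>0$, some schedule with at most $C_Xn$ updates satisfies $\|F_b(\xi_i)-y_i\|<\epsilon$ for every $i$.*

*Conversely, for any $n$ distinct queries, a bound on the number of updates that serves all targets and accuracies is at least $nd$.*

Both theorems are proved in Appendix A.5.

**Limits of the results.** For $d=1$ every $F_b$ is monotone, so Theorem 4(a) has no analogue. Not every memory is programmable: an orthogonal symmetry of the patterns commutes with every $F_b$. Theorem 2 gives no rate in $N$ and does not cover patterns on a sphere. We make no claim about finite precision or about finding schedules by gradient descent.

**Conclusion.** At constant temperature, Hopfield updates minimize an energy. With variable temperature, a large Gaussian memory in dimension $d\ge2$ typically approximates every map that its range and orientation permit. Multiple updates and variable $\beta$ therefore suffice for universality, even when the patterns are never trained.

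## A Appendix

Section A.1 derives universality from steerability. Section A.2 gives a sufficient condition for steerability of maps near the identity. Sections A.3 and A.4 verify it for random and placed patterns. Section A.5 proves the consequences.

### A.1 From Steering to Universality

Limits of maps are taken in $C^\infty$ on compact sets. Composition is continuous in this topology. Let $\mathcal W_L$ be the closure of the words of length at most $L$, and let $\mathcal W$ be the closure of all words. Then $\mathcal W_L\circ\mathcal W_M\subset\mathcal W_{L+M}$, and $\mathcal W$ is closed under composition. A family of maps has *bounded length* if it lies in a single $\mathcal W_L$.

In this section $X$ is steerable. In particular $DT$ is invertible somewhere, so $P\ne\emptyset$.

The first step magnifies a return whose Jacobian is near the identity. Renormalization of such returns is a familiar source of universal dynamics (Turaev, 2015).

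**Lemma A1.** *The affine maps with positive determinant have bounded length.*

*Proof.* Let $A$ be close to $I$ and let $v\in\mathbb R^d$. For small $\delta>0$, choose $c\in\mathcal C$ with $W_c(0)=\delta v$ and $DW_c(0)=A$. Compactness of $\mathcal C$ bounds the higher derivatives. Hence

$$\delta^{-1}W_c(\delta\xi)\longrightarrow A\xi+v .$$

So $\mathcal W_L$ contains all translations and all matrices near $I$. Since $GL^+(d)$ is connected, each of its compact subsets has bounded length. This includes the rotations.

It remains to obtain large condition numbers. The matrices $DT(v)$ have bounded length, because they are limits of $\delta^{-1}(T(v+\delta\xi)-T(v))$. As $v$ tends to infinity along a direction exposing an edge of $\overline P$, the matrix $DT(v)$ tends to a matrix of rank one. By continuity, its condition number takes every value $t$ above some $t_0$.

Let $\lambda_1\le\dots\le\lambda_d$ be its eigenvalues. Conjugation by rotations gives the diagonal matrices with these entries in any order. The product of the $d$ cyclic orders is a scalar matrix. In one factor of that product, interchange $\lambda_1$ and $\lambda_d$. Up to a positive scalar and a reordering, the result is

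$$\operatorname{diag}(t,1,\dots,1,1/t),\qquad t=\lambda_d/\lambda_1 .$$

These matrices therefore have bounded length for $t\ge t_0$, and by compactness also for $1\le t\le t_0$. By the singular value decomposition, every matrix in $GL^+(d)$ is a positive scalar times a product of two rotations and $d-1$ reordered matrices of this form. ∎

Write $\sigma_t(s)=(e^{ts}-1)/t$ for $t\neq0$.

**Lemma A2.** *The maps $\Sigma_t(y)=(y_1,\sigma_t(y_2),y_3,\dots,y_d)$, $t\ne0$, have bounded length.*

*Proof.* Choose $v$ so that distinct patterns have distinct scores $v\cdot x_i$. Number the distinct patterns $x_0,x_1,\dots$ by decreasing score, with multiplicities $m_i$. Put $z_i=x_i-x_0$ and $\Delta_i=-v\cdot z_i$, so $0<\Delta_1<\Delta_2<\cdots$. As $s\to\infty$,

$$T(sv+\eta)-x_0=(1+o(1))\sum_{i\ge1}\frac{m_i}{m_0}e^{-s\Delta_i}e^{z_i\cdot\eta}z_i ,$$

where the prefactor is a scalar function of $\eta$ that tends smoothly to one.

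Select a basis $z_{i_1},\dots,z_{i_d}$ greedily, keeping each vector that is independent of its predecessors. In this basis, only terms with $i\ge i_j$ contribute to coordinate $j$. Multiply that coordinate by $(m_0/m_{i_j})e^{s\Delta_{i_j}}$, and use the input coordinates $y_j=z_{i_j}\cdot\eta$. The limit is

$$y\mapsto(e^{y_1},\dots,e^{y_d}).$$

After reordering the basis if necessary, both affine changes have positive determinant. By Lemma A1 this map lies in some $\mathcal W_L$.

Consequently the maps $y\mapsto(\sigma_{t_j}(y_j))_j$ with $\prod_jt_j>0$ have bounded length. Take $t_2=t$, give $t_1$ the sign of $t$, take the other $t_j$ positive, and let every $t_j$ with $j\neq2$ tend to zero. ∎

A *shear* of degree $k$ replaces one coordinate $y_i$ by $y_i+p(y_j)$, where $j\ne i$ and $p$ is a polynomial of degree $k$. The next proof uses a degeneration of the kind studied by Edo & Furter (2004).

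**Lemma A3.** *There is an integer $C$, depending on $X$, such that every shear of degree at most $k$, $k\geq1$, lies in $\mathcal W_{Ck}$.*

*Proof.* We have

$$\epsilon^{-1}\big(\sigma_{2\epsilon}(y_1+\epsilon y_2)-y_1\big)\longrightarrow y_2+y_1^2 .$$

By Lemmas A1 and A2, shears of degree at most two have bounded length.

Let $p(x)=ax^{k+1}+p_0(x)$ with $a\ne0$, $k\ge2$ and $\deg p_0\le k$. The power series solving $c=x+c^2$, $c(0)=0$, has positive coefficients. Let $c_k$ be its truncation at degree $k$, and put $q(x)=c_k(\epsilon x)/\epsilon$. For some $\kappa>0$,

$$q-x-\epsilon q^2=-\kappa\epsilon^kx^{k+1}+O(\epsilon^{k+1}).$$

Set $\delta=-\kappa\epsilon^k/a$, and apply three shears to the coordinate pair $(x,y)$:

$$y'=y+p_0(x)+q(x)/\delta,\qquad x'=x+\epsilon\delta^2(y')^2,\qquad y''=y'-x'/\delta .$$

As $\epsilon\to0$, we get $x'\to x$ and

$$y''=y+p_0+\frac{q-x-\epsilon\big(q+\delta(y+p_0)\big)^2}{\delta}\longrightarrow y+p(x).$$

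Raising the degree by one thus costs one quadratic and one linear shear. Induction gives the claim. ∎

**Proof of Theorem 1.** We use a Lie algebra argument of the type in Andersén & Lempert (1992) and Cuchiero et al. (2020).

Let $\mathfrak g$ be the set of smooth vector fields $V$ for which there are $G_t\in\mathcal W$, for small $t$ of both signs, with $(G_t-\mathrm{id})/t\to V$. This is a closed linear space, since composition of the $G_t$ adds the fields. It is invariant under conjugation by every diffeomorphism that lies in $\mathcal W$ together with its inverse. Differentiating such conjugations shows that $[U,V]\in\mathfrak g$ whenever $V\in\mathfrak g$ and $U$ has a complete flow contained in $\mathcal W$.

By Lemmas A1–A3, $\mathfrak g$ contains the affine fields, $y_2^2\partial_2$, and $y_1^k\partial_j$ for $j\ne1$. The flows of the last fields lie in $\mathcal W$. Therefore $\mathfrak g$ contains

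$$[y_1^{k-1}\partial_2,\;y_2^2\partial_2]=2y_1^{k-1}y_2\partial_2,\qquad
[y_1^k\partial_2,\;y_2\partial_1]=y_1^k\partial_1-ky_1^{k-1}y_2\partial_2 .$$

It follows that $y_1^k\partial_j\in\mathfrak g$ for all $j$. Rotations give all fields $(a\cdot y)^kv$. These span the polynomial fields, so $\mathfrak g$ contains every smooth field.

If $V$ has compact support, Euler's method shows that $(G_{t/n})^n$ converges to its time-$t$ flow. Convergence holds for all derivatives, by applying the same method to the variational equations. These flows thus lie in $\mathcal W$. Freezing time on short intervals gives the same conclusion for compactly supported time-dependent fields.

Let $\Phi:B\to P$ be an orientation-preserving embedding. After a translation, $B$ is centered at zero. Write $T^{-1}\circ\Phi=A\circ H$, where $A$ is affine with positive determinant, $H(0)=0$ and $DH(0)=I$. The embeddings $H(sy)/s$ join the inclusion to $H$. Their velocity extends to a compactly supported time-dependent field. Hence $T^{-1}\circ\Phi$ is a limit of words on $B$. Composing with $T$ finishes the proof. ∎

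### A.2 Steering Maps Near the Identity

For a vector field $V$ and $r>0$, write

$$V_r(\xi)=V(r\xi)/r,\qquad jV(\xi)=(V(\xi),DV(\xi)).$$

If $T=\mathrm{id}+hV$, then $\Lambda_{1/r}\circ T\circ\Lambda_r=\mathrm{id}+hV_r$.

Fix the three affine fields

$$U_0=e_1,\qquad U_1(\xi)=S_1\xi,\qquad U_2(\xi)=S_2\xi,$$

where $S_1=\operatorname{diag}(2,4,\dots,2^d)$ and $S_2=\mathbf 1\mathbf 1^T$. They generate the Lie algebra of all affine fields. Indeed, the differences $2^i-2^j$, $i\neq j$, are distinct, so repeated brackets with $S_1$ extract every off-diagonal matrix unit from $S_2$. These generate the traceless matrices. The matrix $S_1$ has nonzero trace, and brackets with $U_0$ give the translations.

**Definition A1.** A smooth field $V$ is *flexible* if $V(0)\ne0$ and the following holds for every compact $K\subset\mathbb R^d\setminus\{0\}$. There are $\rho>0$ and continuous radii $r_1,\dots,r_q:K\to(0,\infty)$ such that each $U\in\{\pm U_0,\pm U_1,\pm U_2\}$ satisfies

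$$\rho\,jU(\xi)=\sum_{i=1}^q\lambda_i(\xi)\,(jV_r)(\xi)\big|_{r=r_i(\xi)},\qquad \xi\in K, \tag{1}$$

for some continuous weights $\lambda_i\ge0$ with sum one.

**Lemma A4.** *For every flexible $V$ there are $\epsilon,R>0$ such that every smooth map $T=\mathrm{id}+h\tilde V$ with $0<h<\epsilon$ and $\|\tilde V-V\|_{C^1(B_R)}<\epsilon$ is steerable.*

*Proof.* Work on $M=\mathbb R^d\times GL^+(d)$ with base point $o=(0,I)$. A field $U$ lifts to

$$\hat U(\xi,A)=(U(\xi),DU(\xi)A),$$

which describes the motion of a query together with its Jacobian.

*A family of returns.* Since $V(0)\ne0$, there is a small $t_0>0$ such that $p_\pm=\exp(\pm t_0\hat V)o$ lie in $M'=\{\xi\ne0\}$. This set is connected because $d\ge2$. The brackets of the $\hat U_j$ span all its tangent spaces.

We use the Chow–Rashevskii theorem in the following standard form (Agrachev & Sachkov, 2004, Chapters 5 and 8). For a bracket-generating family on a connected manifold, any two points are joined by finitely many forward or backward flow segments, in such a way that the map from their durations to the endpoint is a submersion there.

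Apply it in $M'$ to $p_+$ and $p_-$. The implicit function theorem gives a closed ball $Z$ about $o$, of radius $a>0$, and continuous durations $s_l(z)$ with

$$\exp(s_m(z)\hat U_{j_m})\cdots\exp(s_1(z)\hat U_{j_1})\,p_+=\exp(-t_0\hat V)z,\qquad z\in Z .$$

For $a$ small, the positions along all these paths lie in one compact $K\not\ni0$.

Run each segment for a common time $\tau_0$, at signed speed $s_l(z)/\tau_0$. Choose $\tau_0$ so that these speeds lie in $[-\rho,\rho]$. Convex combinations of (1) for $U_j$ and $-U_j$ realize all such speeds. Add the flow of $\hat V$ for time $t_0$ at both ends. We obtain paths from $o$ to $z$, on a common interval $[0,\tau]$, that solve

$$\dot p=\sum_i\lambda_i(z,t)\,\hat V_{r_i(z,t)}(p). \tag{2}$$

Here the weights and radii have been evaluated along the paths. They are jointly continuous in $(z,t)$ on each of finitely many fixed time intervals.

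*One radius at a time.* Subdivide these intervals finely. On each small interval, freeze the coefficients and use each radius $r_i$ in turn, for the fraction $\lambda_i$ of its length. This defines step functions $r_z(t)$. They take values in a fixed compact subset of $(0,\infty)$, have a bounded number of jumps, and depend continuously on $z$ in $L^1[0,\tau]$.

On an interval of length $\Delta$, the resulting flow differs from that of (2) by $o(\Delta)$, uniformly near the paths. By Gronwall's inequality, we can fix the subdivision so that the solution of

$$\dot p=\hat V_{r_z(t)}(p),\qquad p(0)=o, \tag{3}$$

ends within $a/4$ of $z$, for every $z\in Z$.

*Discrete updates.* Put $L=\lfloor\tau/h\rfloor$, and let $\bar r_l(z)$ be the average of $r_z$ on $[(l-1)h,lh]$. These numbers are continuous in $z$. Let $W^z$ be the composition, for $l=1,\dots,L$, of

$$\Lambda_{1/\bar r_l}\circ T\circ\Lambda_{\bar r_l}=\mathrm{id}+h\tilde V_{\bar r_l}.$$

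This is a word whose coefficients range over a compact set.

On $M$, its factors are Euler steps for (3), with two kinds of error. For $R$ large enough, replacing $V$ by $\tilde V$ contributes $O(h\epsilon)$ per step. Each of the boundedly many steps containing a jump contributes $O(h)$. The total error is $O(h+\epsilon)$, uniformly in $z$. For $\epsilon$ small, the continuous map $\Psi(z)=(W^z(0),DW^z(0))$ therefore satisfies

$$\|\Psi(z)-z\|\le a/2\quad\text{on }Z.$$

If $\|y-o\|\le a/2$, then $z\mapsto z-\Psi(z)+y$ maps $Z$ into itself. Brouwer's theorem gives $z$ with $\Psi(z)=y$. This is steerability. ∎

### A.3 Random Patterns

Let $\gamma_\alpha$ be independent standard Gaussians, indexed by multi-indices. Define

$$G_k(\xi)=\sum_{|\alpha|=k}\sqrt{k!/\alpha!}\;\gamma_\alpha\xi^\alpha,\qquad g=\sum_{k\ge1}G_k/\sqrt{k!}.$$

The $G_k$ are independent, with covariance $(\xi\cdot\eta)^k$. The field $g$ is almost surely entire and has covariance $e^{\xi\cdot\eta}-1$.

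**Lemma A5.** *Almost surely, $V=\nabla g$ is flexible.*

*Proof.* Clearly $V(0)\ne0$ almost surely. Let $\Theta$ be the compact set of triples $\theta=(u,a,B)$ with $\|u\|=1$, $B$ symmetric and $\|a\|^2+\|B\|_F^2=1$. Put

$$\ell_\theta G=a\cdot\nabla G(u)+\langle B,D^2G(u)\rangle .$$

We claim that almost surely, for all $\theta\in\Theta$ simultaneously, the function $\phi_\theta(r)=\langle(a,B),jV_r(u)\rangle$ is negative for some $r>0$. With the Poisson weights $\pi_k(\lambda)=e^{-\lambda}\lambda^k/k!$, homogeneity gives

$$r^2e^{-r^2/2}\phi_\theta(r)=\sum_{k\ge1}\sqrt{\pi_k(r^2)}\;\ell_\theta G_k. \tag{4}$$

*Upper bound.* By Markov's inequality and Borel–Cantelli, almost surely $\sum_{|\alpha|=k}\gamma_\alpha^2=O(k^{d+1})$. For complex $\zeta$, Cauchy–Schwarz gives

$$|G_k(\zeta)|^2\le\|\zeta\|^{2k}\sum_{|\alpha|=k}\gamma_\alpha^2.$$

Cauchy estimates at distance $1/k$ then bound the first three derivatives on the real unit ball. Thus $\theta\mapsto\ell_\theta G_k$ has supremum and Lipschitz constant at most $Ck^{d+3}$, with a finite random $C$.

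*Lower bound on the variance.* Let $s$ be the larger of the standard deviations of $\ell_\theta G_k$ and $\ell_\theta G_{k+1}$. Take $w=u+z$ with $z\perp u$ and $\|z\|\le1/k$. For $m\in\{k,k+1\}$,

$$\operatorname{Cov}(\ell_\theta G_m,G_m(w))=m\big(a\cdot w+(m-1)w^TBw\big),\qquad \operatorname{Var}G_m(w)\le4 .$$

Hence $|a\cdot w+(m-1)w^TBw|\le2s$ for both values of $m$. It follows that $|w^TBw|\le4s$ and $|a\cdot w|\le4ks$.

These are a quadratic and an affine polynomial in $z$, bounded on a ball of radius $1/k$. Their coefficients are therefore $O_d(k^2s)$. In an orthonormal basis containing $u$, those coefficients give all entries of $B$ and $a$. So, uniformly in $\theta$,

$$s\ge c_dk^{-2}. \tag{5}$$

*Independent trials.* For large $n$ and $j=1,\dots,n$, put $k_j=n^3+3jn^2$. Let $Y_j(\theta)$ be the sum (4) at $r^2=k_j$, restricted to $|k-k_j|\le n^2$. These windows are disjoint. For fixed $\theta$, the $Y_j(\theta)$ are thus independent centered Gaussians.

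The Poisson weights at $k_j$ and $k_j+1$ are at least $ck_j^{-1/2}$. By (5), each $Y_j(\theta)$ has standard deviation at least $n^{-7}$ for large $n$. Consequently

$$\Pr\big(Y_j(\theta)>-n^{-7}\text{ for all }j\big)\le0.85^n .$$

Choose a net of $\Theta$ with mesh $n^{-3d-19}$ and polynomially many points. By a union bound and Borel–Cantelli, almost surely for all large $n$, each net point has some $Y_j\le-n^{-7}$.

The Lipschitz constant of $Y_j$ is $O(n^{3d+11})$. Passing from the net to any $\theta$ therefore changes $Y_j$ by $O(n^{-8})$. By Poisson tail bounds and the upper bound above, the terms of (4) outside the window sum to $O(e^{-cn})$, uniformly in $\theta$ and $j$. This proves the claim.

*Flexibility.* For $\xi=su$ with $s>0$, we have

$$jV_{r/s}(su)=(sV_r(u),DV_r(u)). \tag{6}$$

So at every $\xi\ne0$, each nonzero linear functional on $\mathbb R^d\times\mathrm{Sym}(d)$ is negative on some $jV_r(\xi)$. By separation, zero is an interior point of the convex hull of these vectors, and hence of finitely many of them.

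That property persists near $\xi$. On a compact $K\not\ni0$, one finite list of constant radii therefore has a convex hull containing a fixed ball about zero. This ball contains all $\pm\rho\,jU_j(\xi)$ for small $\rho$. Represent these points by the convex weights of maximal entropy. For interior points, these weights are continuous by the implicit function theorem. This gives (1). ∎

**Proof of Theorem 2.** Put $h=N^{-1/2}$ and define $g_N$ by

$$\frac1N\sum_{x}e^{x\cdot\xi}=e^{\|\xi\|^2/2}\big(1+hg_N(\xi)\big),$$

where the sum runs over all stored patterns. Then

$$T=\mathrm{id}+hV^{(N)},\qquad V^{(N)}=\frac{\nabla g_N}{1+hg_N}.$$

The fixed patterns contribute $O(h)$ to $g_N$ in $C^2$ on compact sets. The Gaussian patterns contribute

$$N^{-1/2}\sum_{i=1}^N\big(e^{x_i\cdot\xi-\|\xi\|^2/2}-1\big).$$

The summands are centered, have covariance $e^{\xi\cdot\eta}-1$, and have finite second moment in every Sobolev space $H^m(B_R)$. The central limit theorem in Hilbert space and Sobolev embedding give $g_N\Rightarrow g$ locally in $C^2$. Hence $(h,V^{(N)})\Rightarrow(0,\nabla g)$, with the local $C^1$ topology in the second component.

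For each flexible $V$, take $\epsilon,R$ from Lemma A4 and form the set

$$\{(h,\tilde V):0\le h<\epsilon,\ \|\tilde V-V\|_{C^1(B_R)}<\epsilon\}.$$

The union $\mathcal O$ of these sets is open in $[0,\infty)\times C^1$. By Lemma A5, it contains $(0,\nabla g)$ almost surely. The portmanteau theorem gives $\Pr((h,V^{(N)})\in\mathcal O)\to1$. On this event, Lemma A4 applies. ∎

### A.4 Placed Patterns

**Lemma A6.** *There is a polynomial $p$ of degree $16$, with $p(0)=0$, whose gradient is flexible.*

*Proof.* Let

$$Q(\xi)=(1-\|\xi\|^2)^3\Big(\xi_1+\tfrac12\xi^TS_1\xi+\tfrac12\|\xi\|^8\,\xi^TS_2\xi\Big),$$

with homogeneous parts $Q_1,\dots,Q_{16}$. The three summands occupy the disjoint sets of degrees $\{1,3,5,7\}$, $\{2,4,6,8\}$ and $\{10,12,14,16\}$. Put

$$c_k=\frac1{16}\sum_{i=1}^{16}i^{k-2},\qquad p=\sum_kQ_k/c_k,\qquad V=\nabla p .$$

Then $V(0)\ne0$ and $\frac1{16}\sum_{i=1}^{16}V_i=\nabla Q$. Since $Q$ vanishes to third order on the unit sphere,

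$$\sum_{i=1}^{16}jV_i(u)=0\qquad(\|u\|=1). \tag{7}$$

By Vandermonde's determinant, each $\nabla Q_k$ is a linear combination of $V_1,\dots,V_{16}$. We have $U_0=\nabla Q_1$ and $U_1=\nabla Q_2$.

For $U_2$, choose $\chi$ in the span of $t^4,t^5,t^6$ with $\chi(t)=1+O((t-1)^3)$. The polynomial $\frac12\chi(\|\xi\|^2)\xi^TS_2\xi$ is a combination of $Q_{10},Q_{12},Q_{14}$. On the unit sphere, its gradient has the same value and derivative as $U_2$.

There are thus constants $\mu_{li}$ with $jU_l(u)=\sum_i\mu_{li}\,jV_i(u)$ for all unit $u$ and $l=0,1,2$. By (7), we may assume $\sum_i\mu_{li}=0$. Now use (6), with the radii $r_i(\xi)=i/\|\xi\|$. Equation (1) holds with the weights

$$\tfrac1{16}\pm\rho\mu_{li}\quad(l=1,2),\qquad \tfrac1{16}\pm\rho\mu_{0i}/\|\xi\|\quad(l=0).$$

These are positive on $K$ for small $\rho$. ∎

**Proof of Theorem 3.** By Seymour & Zaslavsky (1984), for every sufficiently large $q$ there are $q$ real nodes whose uniform distribution has the first $30$ moments of $\mathcal N(0,1)$. Fix such a $q$ that is a power of two.

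Take a finite field $\mathbb F$ whose size is a power of $q$, with $d\le|\mathbb F|\le qd$. Map $\mathbb F$ onto the nodes with equal fibers. For each polynomial over $\mathbb F$ of degree less than $30$, evaluate it at $d$ fixed distinct points and map the values to nodes. This gives a memory $X_0$ with $N\le(qd)^{30}$ patterns. Any set of at most $30$ coordinates of a uniformly chosen pattern is independent. So all moments of degree at most $30$ are those of $\mathcal N(0,I_d)$.

The map from memories to moments of degrees $1,\dots,16$ is a submersion at $X_0$. Otherwise some nonconstant polynomial $H$ of degree at most $16$ would have zero gradient at every pattern. But $\|\nabla H\|^2$ has degree at most $30$, so its average over the patterns equals its Gaussian mean, which is positive.

Moments and Taylor coefficients of $\psi$ determine each other polynomially. For small $\delta>0$, put $h=\delta^{29/2}$ and take $p$ from Lemma A6. The coefficients of $h\delta^2p(\xi/\delta)$ are $O(\delta^{1/2})$. Hence there are memories $X_\delta\to X_0$ whose $\psi$ has the degree-$16$ Taylor polynomial

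$$\tfrac12\|\xi\|^2+h\delta^2p(\xi/\delta).$$

For these memories, in $C^1$ on each fixed ball,

$$\Lambda_{1/\delta}\circ T\circ\Lambda_\delta=\mathrm{id}+h\nabla p+O(\delta^{15})=\mathrm{id}+h\big(\nabla p+O(\delta^{1/2})\big).$$

For small $\delta$, Lemma A4 applies to this map. Its words are words in $T$, so $X_\delta$ is steerable. With $\delta$ fixed, the hypothesis of Lemma A4 is an open condition on the patterns. ∎

### A.5 Maps, Attractors and Associations

**Proof of Theorem 4.** Let $B_1,\dots,B_n$ be disjoint compact convex sets, and let $y_i\in P$ be distinct. Contract each $B_i$ homothetically toward one of its points, using a flow supported in disjoint neighborhoods. Since $d\ge2$, a fixed orientation-preserving diffeomorphism sends these points to $T^{-1}(y_i)$. Finally apply $T$.

The result is an orientation-preserving embedding into $P$. On each $B_i$, it is as close in $C^1$ to the constant $y_i$ as we wish. By programmability, the same is true of some $F_b$. This proves (b).

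For (a), we may assume that the target is continuous, by density of continuous maps and projection onto $\overline P$. Choose finitely many disjoint small closed cubes that carry all but $\epsilon$ of the mass, and on which the target oscillates by less than $\epsilon$. Choose distinct $y_i\in P$ near its values, and apply the construction above. The remaining mass contributes at most $\epsilon(\operatorname{diam}P)^p$ to the $p$-th power of the error. Conversely, every limit takes values in $\overline P$.

For (c), scale and translate an orientation-preserving diffeomorphism with a hyperbolic horseshoe so that a surrounding ball and its image lie in $P$. Approximate it in $C^1$. Hyperbolic horseshoes persist under small $C^1$ perturbations. ∎

**Proof of Theorem 5.** Put $w_i=T^{-1}(y_i)$. After an arbitrarily small change of the targets, the second coordinates of the $w_i$ are distinct. Rotate the queries so that their first coordinates are distinct.

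By Lagrange interpolation, $d-1$ shears of degree less than $n$, depending on the first coordinate, set coordinates $2,\dots,d$ to those of $w_i$. One more shear, depending on the second coordinate, sets the first. By Lemmas A1 and A3, the composition lies in $\mathcal W_{Cn}$, where $C$ depends only on $X$. Approximate it by a word of length at most $Cn$ and apply $T$.

For the converse, consider

$$\{(F_b(\xi_1),\dots,F_b(\xi_n)):b\text{ has at most }L\text{ entries}\}.$$

This set is definable in the real exponential field, which is o-minimal (Wilkie, 1996). In an o-minimal structure, definable images do not increase dimension, and closure preserves it (van den Dries, 1998, Chapter 4). The closure of this set therefore has dimension at most $L$. If it contains $P^n$, then $L\ge nd$. ∎
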